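# Convex Peeling Gives the Minimum Message Rate of Linear Output Feedback for Many-Mode Plants with Large Safety Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a linear controller counts the real-valued messages that must travel from sensors to actuators. We study the least number of messages per time step with which a linear controller can enforce symmetric polytopic safety constraints forever. The plant is time-invariant, stabilizable, detectable and diagonalizable, with no eigenvalue on the unit circle. Each unstable mode defines a point in the plane, given by its growth rate and its logarithmic safety margin. Let $\rho$ be the time that a weighted convex peeling takes to remove these points. In the limit of large margins, every safe linear controller has message rate at least $\rho$. This bound is attained asymptotically as the number of unstable modes grows, provided that the ratios between growth rates and between margins stay bounded. It is also attained with at most two unstable modes, but not by every four-mode plant. For diagonal plants with $N$ modes and large margins, encoding beats sensor or actuator scheduling by a factor of at most $1+\frac12+\dots+\frac1N$, and this factor is sharp.

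## I. Introduction

When sensors and actuators share a packet network, a natural cost of a controller is the number of values it transmits. Aspeel, Nylof, Li and Ozay [1] showed that, over a finite horizon, this number is the rank of the controller. They minimized it heuristically under safety constraints and left the infinite horizon for future work. This paper asks which features of a plant determine its long-run message rate, and what an optimal encoder sends.

*1) Related works:* The rank formulation has been extended to $L_2$-gain constraints [2] and to multi-agent systems [3]. Both extensions use finite horizons and convex relaxations of the rank. Sparsity-based design [4] reduces the use of individual sensors and actuators, and is the benchmark in [1].

When bits are counted, the limit for stabilization is the sum of the growth rates of the unstable modes [5]. Sahai and Mitter [6] treat each unstable mode as a stream of digits with its own reliability requirement, a viewpoint that we borrow. For linear codes over Gaussian channels, Han et al. [7] partition the modes among channels, and Jin et al. [8] use majorization. Those works ask when a bounded error is possible under a power constraint. For noiseless real messages, boundedness alone is possible at an arbitrarily small rate, so the answer must depend on the size of the safe set.

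We also use ideas from geometry. Our peeling is a weighted version of convex layers [9]. Our dual certificate is, after a projective transformation, an instance of Streinu's expansive motions of pseudo-triangulations [10], [11]. We give a direct proof of the case needed.

*2) Contributions:* For the plants described in the abstract, and for large margins, we prove three results. First, the peeling time $\rho$ is a lower bound for all linear time-varying controllers with memory. Second, explicit periodic encoders attain it, with leading constant one, for plants with many unstable modes of bounded spread, for many copies of one plant, and in two further cases. Third, we find the largest possible gain over scheduling for diagonal plants, and we show that independent copies of a plant can need strictly fewer messages per copy than a single one.

*3) Notation:* We write $\|x\|_Q^2=x^*Qx$, and $q$ is the backward shift. Signals vanish at negative times. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the eigenvalues of $A$ and on the dimensions of the plant.

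## II. Problem statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$. Throughout, $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $A$ is diagonalizable over $\mathbb C$. Its eigenvalues satisfy $|\lambda_j|>1$ for $j\le N$ and $|\lambda_j|<1$ for $j>N$, where $N\geq1$. The sets $\mathcal W,\mathcal V,\mathcal X,\mathcal U$ are bounded, full-dimensional, origin-symmetric polytopes.

**Constraint 1 (Safety).** Whenever $w_t\in\mathcal W$ and $v_t\in\mathcal V$ for all $t$, we have $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t$.

For a controller $u_t=\sum_{s\le t}K_{(t,s)}y_s$, let $\mathbf K_T$ be the matrix that maps $y_0,\dots,y_{T-1}$ to $u_0,\dots,u_{T-1}$. By [1, Theorem 1], $\operatorname{rank}\mathbf K_T$ is the least number of scalar messages in a causal linear implementation of these $T$ steps. The factorization in [1] proceeds row by row, so one implementation serves all $T$.

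**Problem 1.** Find the message rate
$$R=\inf\ \limsup_{T\to\infty}\frac{\operatorname{rank}\mathbf K_T}{T},$$
where the infimum is over the linear controllers that satisfy Constraint 1.

**Example 1 (One message for two modes).** Suppose that two modes grow as $e^{2t}\zeta_1$ and $e^t\zeta_2$. The sensor knows both within $O(1)$. The actuator must know them within $O(e^{3L})$ and $O(e^{2L})$, respectively. Separate transmissions need periods $3L/2$ and $2L$, for a total rate of $7/(6L)$.

Instead, send $m_k=e^{2Lk}\zeta_1+e^{Lk}\zeta_2+O(1)$ at time $kL$. The combination $m_k-e^Lm_{k-1}$ gives the first mode at time $kL$ within $O(e^L)$. The combination $m_{k-1}-e^{-2L}m_k$ gives the second at time $(k-1)L$ within $O(1)$. Both estimates remain adequate until time $(k+1)L$, so the rate $1/L$ suffices. ▲

To describe a general plant in these terms, choose positive definite matrices $\Sigma_w^{-1},\Sigma_v^{-1},Q_x,Q_u$ whose unit ellipsoids approximate $\mathcal W,\mathcal V,\mathcal X,\mathcal U$. Each polytope must contain its ellipsoid and lie in $\sqrt{\dim}$ times that ellipsoid. John's theorem provides such a choice.

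Let $P\succeq Q_x$ be the stabilizing solution of
$$P=Q_x+A^\top PA-F^\top\Theta F,\qquad \Theta=Q_u+B^\top PB,\qquad F=\Theta^{-1}B^\top PA. \tag{1}$$
Let $Y\succeq\Sigma_w$ be the error covariance of the steady-state Kalman predictor for noise covariances $\Sigma_w,\Sigma_v$.

**Definition 1 (Growth rates and margins).** Choose a basis of right eigenvectors $g_j$ of $A$, with dual row vectors $f_j$, such that
$$f_iYf_j^*=\delta_{ij},\qquad g_i^*Pg_j=\delta_{ij}e^{-2b_j}\qquad\text{whenever }\lambda_i=\lambda_j.$$
This is a simultaneous diagonalization in each eigenspace. We use real vectors for real eigenvalues and conjugate vectors for conjugate eigenvalues. The number $b_j$ is the *margin* of mode $j$. For $j\le N$, its *growth rate* is $a_j=\log|\lambda_j|$, and we set $\tau_j=b_j/a_j$.

All margins are assumed positive from now on.

## III. Method

### A. The peeling time

The *envelope* of a finite set of points in $(0,\infty)^2$ is the least concave nondecreasing function on $[0,\infty)$ that vanishes at $0$ and passes on or above them.

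**Definition 2 (Peeling time).** Place a unit mass at $(a_j,b_j)$ for each $j\le N$, adding the masses of coincident points. Each corner of the envelope loses mass at a speed equal to the drop in slope at that corner. A point whose mass reaches zero is deleted, and the envelope is recomputed. The time $\rho$ at which the last point is deleted is the *peeling time*.

Computing $\rho$ takes at most $N$ planar convex hulls. In Example 1 the slopes are $2L,L,0$, so $\rho=1/L$. We now state the main result.

**Theorem 1.** For every $\delta\in(0,1)$ there is a number $b_0$, depending only on $\delta$, the eigenvalues of $A$ and the dimensions, with the following property. If all $n$ margins are at least $b_0$, then:

1. $R\ge(1-\delta)\rho$.
2. $R\le(1+\delta)^3\big(\rho+J^2\max_j\tau_j^{-1}\big)$. Here $J$ is the number of half-open cells occupied by the points $(a_j,b_j)$ in the grid with lines at the integer powers of $1+\delta$.
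3. $R\le(1+\delta)\rho$ if $N\le2$, or if $(b_i-b_j)(\tau_i-\tau_j)\ge0$ for all $i,j\le N$.

**Corollary 1.** Under the same margin condition, the following hold.

1. Suppose that the $a_j$ are within a factor $\kappa$ of one another, and so are the $b_j$, $j\le N$. Then
$$1-\delta\le R/\rho\le(1+\delta)^3\big(1+C_{\kappa,\delta}/N\big),$$
where $C_{\kappa,\delta}$ depends only on $\kappa$ and $\delta$.
2. The rate $R_k$ of $k$ independent copies of the plant, sharing one encoder and one decoder, satisfies
$$1-\delta\le R_k/(k\rho)\le(1+\delta)^3(1+N^2/k).$$
Here $b_0$ also depends on $k$.

The idea is that each envelope describes one type of message, and its drop in slope at a mode is the length of time for which that message serves the mode. We first show that peeling combines these types optimally. The certificate of this fact then gives a potential function that bounds every linear controller.

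### B. A dual certificate

Call $p\in\mathbb R_+^N$ *admissible* if
$$\sum_i p_i\min(a_i,a_j)\le b_j\qquad\text{whenever }p_j>0.$$
An envelope with slope drops $p_i$ is the function $\sum_ip_i\min(a_i,\cdot)$. Hence each stage of the peeling gives an admissible vector, if the drop at a multiple point is shared equally among its modes.

Consider the following inequalities in $\alpha,\beta\in\mathbb R^N$:
$$\beta_j\ge0,\qquad \alpha_j\le1,\qquad a_j\alpha_j\ge b_j\beta_j,$$
$$(a_i-a_j)(\alpha_i-\alpha_j)\ge(b_i-b_j)(\beta_i-\beta_j). \tag{2}$$

**Lemma 1.** Every solution of (2) has $\beta^\top p\le1$ for all admissible $p$. Moreover, some solution has $\sum_j\beta_j=\rho$.

*Proof.* Let an envelope have corners $j_1,\dots,j_m$ from left to right, with slope drops $p$. Let $\sigma_l$ be the slope of the edge ending at $j_l$, and let $j_0$ be the origin, where $\alpha=\beta=0$. Summation by parts gives
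$$1-\beta^\top p=(1-\alpha_{j_m})+\sum_{l=1}^m\big[\alpha_{j_l}-\alpha_{j_{l-1}}-\sigma_l(\beta_{j_l}-\beta_{j_{l-1}})\big]. \tag{3}$$
Each term on the right is a positive multiple of a slack in (2).

Among the admissible maximizers of $\beta^\top p$, take one with minimal support $\mathcal S$. Consider the polytope of nonnegative vectors supported in $\mathcal S$ that satisfy the constraints indexed by $\mathcal S$. It has a maximizing vertex, whose support is $\mathcal S$ by minimality. At this vertex all $|\mathcal S|$ constraints are tight and independent. The points of $\mathcal S$ are therefore the corners of an envelope, and (3) proves the first claim.

For the second claim, merge coincident points, which will share their values of $\alpha$ and $\beta$. Number the points in reverse order of deletion, breaking ties arbitrarily. Point $k$ is a corner when it is deleted, so it lies strictly above the envelope of points $1,\dots,k-1$. Let $p^{(k)}$ be the slope drops for points $1,\dots,k$. It suffices to solve (2) together with
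$$\beta^\top p^{(k)}=1\qquad\text{for all }k. \tag{4}$$
Indeed, the $\beta$-weighted mass then decreases at unit speed, so its initial value is $\rho$.

The ordering property survives small perturbations of the points. Also, $p_j^{(k)}$ is the measure of the set of slopes $\sigma>0$ for which $j$ maximizes $b_i-\sigma a_i$ over $i\le k$ with a positive value. It is thus continuous in the points, and nonincreasing in $k$ for $k\ge j$. Solutions of (2) satisfy $0\le\alpha_j\le1$ and $0\le\beta_j\le1/\tau_j$. By compactness, we may assume that any three of the vectors
$$\omega_0=(0,0,1),\qquad\omega_\infty=(1,0,0),\qquad\omega_j=(a_j,b_j,1)$$
are independent.

Define linear forms $\ell_0=0$, $\ell_\infty(a,b,c)=c$ and
$$\ell_j(a,b,c)=\beta_j(b-b_jc)-\alpha_j(a-a_jc).$$
Put $E_{ij}=\ell_i(\omega_j)+\ell_j(\omega_i)$. Apart from $\beta\ge0$, conditions (2) say exactly that all $E_{ij}\ge0$. Since $\ell_i(\omega_i)=0$, we have the self-stress identity (cf. [11, Lemma 2.5])
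$$\sum_ic_i\omega_i=0\quad\Longrightarrow\quad\sum_{i<j}c_ic_jE_{ij}=0. \tag{5}$$

Rescale each pair $(\omega_i,\ell_i)$ by a positive number so that $\omega_i$ lies in the plane $a+b+c=1$. The region between the $a$-axis and an envelope becomes a convex polygon with base $0\infty$. We insert the points in order, keeping $E\ge0$ on all pairs and $E=0$ on all polygon edges other than the base.

For the first point, solve $E_{01}=E_{1\infty}=0$. A later point $k$ lies outside the current polygon and sees a path of edges that excludes the base. Choose $\alpha_k,\beta_k$ so that $E_{kl}=0$ at both ends $l$ of this path. General position makes these two equations solvable. Two kinds of pairs remain to be checked.

First, let $l$ be an interior vertex of the path, with neighbors $l_-,l_+$. It lies inside the triangle $k\,l_-l_+$, with positive barycentric coordinates $c,c_-,c_+$. Since $E_{ll_\pm}=0$ and $E_{l_-l_+}\ge0$, identity (5) gives
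$$E_{kl}\ge c_-E_{kl_-}+c_+E_{kl_+}.$$
As $c_-+c_+<1$, the minimum of $E_{kl}$ along the path cannot be negative.

Second, let $i$ be an old point outside the path. The segment $ki$ crosses an edge $ll'$ of the path, and $E_{ll'}=0$. Identity (5) then writes $E_{ki}$ as a positive combination of $E_{kl},E_{kl'},E_{il},E_{il'}$. Hence $E_{ki}\ge0$.

This completes the induction. All terms of (3) vanish for each inserted envelope, which proves (4). Finally, $\beta_1>0$, and inductively
$$\beta_kp_k^{(k)}=\sum_{j<k}\beta_j\big(p_j^{(k-1)}-p_j^{(k)}\big)\ge0.\qquad∎$$

Lemma 1 shows that peeling solves a covering problem:
$$\rho=\min\Big\{\sum_k\mu_k:\ \mu_k\ge0,\ p^k\text{ admissible},\ \sum_k\mu_kp^k\ge\mathbf 1\Big\}. \tag{6}$$
Thus $\rho$ is nondecreasing in $a$ and nonincreasing in $b$, and it is homogeneous of degree $1$ in $a$ and $-1$ in $b$. If $\tau_{(k)}$ is the $k$-th smallest $\tau_j$, then
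$$\rho\ge\frac{\sum_ja_j}{\max_{j\le N}b_j},\qquad\rho\ge\frac{k}{\tau_{(k)}}. \tag{7}$$
For the first bound, apply admissibility at the supported mode with the largest $a_j$. For the second, apply it at the supported mode with the smallest $a_j$ among the $k$ modes concerned.

### C. The lower bound

Let $z$ be the state under zero input, and put $y^\circ=Cz+v$ and $z_j=f_jz$. The difference $y-y^\circ$ is a strictly causal function of $u$. Causal linear maps $y\mapsto u$ therefore correspond bijectively to causal linear maps $y^\circ\mapsto u$, with the same ranks (cf. [1, Theorem 2]).

Since $Y\succeq\Sigma_w$, we have $f_jw=O(1)$ on $\mathcal W$. So the stable modes satisfy $z_j(t)=O(1)$, and the unstable modes satisfy
$$z_j(t)=\lambda_j^t\zeta_j+O(1)\quad(t\in\mathbb Z),\qquad\zeta_j=\sum_{s\ge0}\lambda_j^{-s-1}f_jw_s. \tag{8}$$

Fix a safe controller. In the rest of this subsection, drive it with independent Gaussian noises of covariances $\Sigma_w,\Sigma_v$. The remainder in (8) then has variance $O(1)$. The inner ellipsoids support centered noises of covariances $\Sigma_w/n$ and $\Sigma_v/\dim y$, and second moments depend only on covariances. Hence
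$$\mathbb E\big(\|x_t\|_{Q_x}^2+\|u_t\|_{Q_u}^2\big)=O(1)\qquad\text{for all }t. \tag{9}$$

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, and define
$$S_t=\operatorname{Cov}(\zeta\mid u_0,\dots,u_{t-1}),\qquad M_t=\Lambda^tS_t(\Lambda^*)^t.$$
The matrix $S_t-S_{t+1}$ is positive semidefinite, with rank at most $r_t=\operatorname{rank}\mathbf K_{t+1}-\operatorname{rank}\mathbf K_t$.

**Lemma 2.** We have $M_t\succeq\Omega(1)I$ for all large $t$, and
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}(M_t)_{jj}=O(e^{2b_j}).$$

*Proof.* The matrix $M_t$ dominates $\operatorname{Cov}(\Lambda^t\zeta\mid y_0^\circ,\dots,y^\circ_{t-1})$. By convergence of the Kalman filter, the latter tends to a matrix $\bar M\succeq(f_iYf_j^*)_{i,j\le N}$. Each diagonal block of $\bar M$ belonging to one eigenvalue therefore dominates $I$.

Further conditioning reduces covariance, so $\bar M\preceq\Lambda\bar M\Lambda^*$. Thus $\Lambda^{-1}$ is a contraction on row vectors for the seminorm $(c\bar Mc^*)^{1/2}$. Each spectral projection of $\Lambda$ is an interpolation polynomial in $\Lambda^{-1}$, so it has norm $O(1)$ for this seminorm. It follows that $|c|^2=O(c\bar Mc^*)$, which proves the first claim.

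For the second claim, let $\Gamma=\Theta^{1/2}F$ and $\eta_t=\Theta^{1/2}(u_t+Fx_t)$. By (1),
$$|\eta_t|^2=\|x_t\|_{Q_x}^2+\|u_t\|_{Q_u}^2+\|Ax_t+Bu_t\|_P^2-\|x_t\|_P^2.$$
Since $\mathbb E\|Ax_t+Bu_t\|_P^2\le\mathbb E\|x_{t+1}\|_P^2$, summation and (9) show that $\mathbb E|\eta_t|^2$ has long-run average $O(1)$. Also, $\eta_t-\Gamma z_t$ is a function of $u_0,\dots,u_t$.

Fix an unstable eigenvalue $\lambda$. Let $\psi$ be a polynomial of degree less than $n$ that equals $1$ at $\lambda$ and $0$ at the other eigenvalues. Equation (1) gives $\Gamma^\top\Gamma\preceq A^\top PA$, so $|\Gamma g_i|=O(1)$ for every $i$. Consequently,
$$\sum_k\psi_k\Gamma z_{t+k}=\Gamma\sum_{j:\lambda_j=\lambda}g_jz_j(t)+\text{a term of variance }O(1).$$
The first term on the right can thus be estimated from $u_0,\dots,u_{t+n-1}$ with average squared error $O(1)$.

On this eigenspace, (1) gives $\Gamma^\top\Gamma\succeq(|\lambda|^2-1)P$. By Definition 1, the corresponding error for $z_j(t)$ is $O(e^{2b_j})$. Equation (8) transfers this bound to $(M_{t+n})_{jj}$. ∎

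*Proof of Theorem 1, part 1.* Take $\alpha,\beta$ from Lemma 1 with $\sum_j\beta_j=\rho$. For real $\theta,s$, define
$$D=\operatorname{diag}\big(e^{a_js-b_j\theta}\big),\qquad\Pi=\Pi_t(\theta,s)=I-(I+DS_tD)^{-1},$$
$$\Psi_t(s)=\int_{-\delta/2}^{1+\delta/2}\sum_j\alpha_j\Pi_{jj}\,d\theta.$$
Since $0\preceq\Pi\preceq I$, the potential $\Psi$ is bounded.

Replacing $S_t$ by $S_{t+1}$ lowers $\Pi$ by a matrix between $0$ and $I$ of rank at most $r_t$. As $\alpha_j\le1$,
$$\Psi_t(t+1)-\Psi_{t+1}(t+1)\le(1+\delta)r_t. \tag{10}$$

Next, if $\dot D=UD$ with $U=\operatorname{diag}(c)$ real, then $\dot\Pi=U\Pi+\Pi U-2\Pi U\Pi$. For any real vector $c'$, this gives $\sum_jc'_j\dot\Pi_{jj}=2\mathcal B(c,c')$, where
$$\mathcal B(c,c')=\sum_jc_jc_j'(\Pi-\Pi^2)_{jj}+\sum_{i<j}(c_i-c_j)(c_i'-c_j')|\Pi_{ij}|^2.$$
This is the familiar covariance form of a determinantal point process with kernel $\Pi$. Its weights are nonnegative, so (2) gives $\mathcal B(a,\alpha)\ge\mathcal B(b,\beta)$ term by term. Equivalently,
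$$\partial_s\sum_j\alpha_j\Pi_{jj}\ge-\partial_\theta\sum_j\beta_j\Pi_{jj}.$$
Integration yields
$$\Psi_t(t+1)-\Psi_t(t)\ge\int_t^{t+1}\sum_j\beta_j\Big[\Pi_{jj}\big(-\tfrac\delta2,s\big)-\Pi_{jj}\big(1+\tfrac\delta2,s\big)\Big]ds. \tag{11}$$

At $\theta=-\delta/2$, Lemma 2 gives $DS_tD\succeq\Omega(e^{\delta b_0})I$ for large $t$. Hence $\Pi_{jj}\ge1-O(e^{-\delta b_0})$ there. At $\theta=1+\delta/2$,
$$\Pi_{jj}\le(DS_tD)_{jj}\le|\lambda_j|^2e^{-(2+\delta)b_j}(M_t)_{jj},$$
which has long-run average $O(e^{-\delta b_0})$. Summing (10) and (11) over $t$ gives
$$(1+\delta)\liminf_{T\to\infty}\frac{\operatorname{rank}\mathbf K_T}{T}\ge\big(1-O(e^{-\delta b_0})\big)\rho.$$
The claim follows for large $b_0$, since $1/(1+\delta)>1-\delta$. ∎

### D. Encoders that attain the bound

We return to bounded noise. The next lemma reduces output feedback to the setting of Example 1, with constants that do not depend on $B$, $C$ or the polytopes.

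**Lemma 3.** For each $j\le N$, the sensor can causally and linearly compute $\xi_j(t)=\lambda_j^t\zeta_j+O(1)$. If the actuator has causal linear estimates with $|\hat z_j(t)-\lambda_j^t\zeta_j|\le\varepsilon e^{b_j}$ for all $t\in\mathbb Z$ and $j\le N$, then it can achieve
$$\|x_t\|_{Q_x}+\|u_t\|_{Q_u}=O(\varepsilon+e^{-b_0}).$$

*Proof.* Let $\bar z$ be the output of the steady-state Kalman predictor, with gain $G$, driven by $y^\circ$. Put $d(q)=\det(I-q(A-GC))$. By stability, the coefficients of $d$ are $O(1)$, and $|d(1/\lambda_j)|\ge(1-|\lambda_j|^{-1})^n$.

The map from $(\Sigma_w^{-1/2}w,\Sigma_v^{-1/2}v)$ to $f_j(z-\bar z)$ has squared $H_2$ norm $f_jYf_j^*=1$. Multiplied by $d(q)$, it becomes a polynomial of degree at most $n$ with coefficients $O(1)$. By (8), we may take $\xi_j=d(q)f_j\bar z/d(1/\lambda_j)$.

For the actuator, start from the optimal trajectory $X=(I-q(A-BF))^{-1}g_j$, $U=-FX$. Its coefficients have $Q_x$- and $Q_u$-norms at most $e^{-b_j}$. Let $\tilde d(q)$ be $\det(I-q(A-BF))$, normalized to equal $1$ at $1/\lambda_j$. Write $1-\tilde d(q)=(1-\lambda_jq)c(q)$. Then $X_j=\tilde dX+cg_j$ and $U_j=\tilde dU$ are polynomials of degree at most $n$, with coefficient norms $O(e^{-b_j})$, and
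$$(I-qA)X_j-qBU_j=g_j.$$

Put $e_j=(1-\lambda_jq)\hat z_j=O(\varepsilon e^{b_j})$ and apply $u=\sum_{j\le N}U_j(q)e_j$. The resulting state is
$$x=\sum_{j>N}g_jz_j+\sum_{j\le N}\big[g_j(z_j-\hat z_j)+X_j(q)e_j\big].$$
Every term obeys the stated bound. Taking real parts gives a real controller with the same bound. ∎

For a nonempty set $\mathcal G$ of unstable modes, define
$$r(\mathcal G)=\max_{j\in\mathcal G}\frac1{b_j}\sum_{i\in\mathcal G}\min(a_i,a_j).$$

**Lemma 4.** If $b_0$ is large enough, every partition of the unstable modes into groups $\mathcal G_k$ satisfies $R\le(1+\delta)\sum_kr(\mathcal G_k)$.

*Proof.* Multiply $\xi_j(t)$ by $(|\lambda_j|/\lambda_j)^t$, and replace each conjugate pair by its real and imaginary parts. The decoder can undo these operations. We may therefore assume that $\xi_j(t)=e^{a_jt}\zeta_j+O(1)$, with all quantities real.

Serve a group $\mathcal G$ with period $\Delta=\lfloor(1-\delta/4)/r(\mathcal G)\rfloor$. Since $r(\mathcal G)=O(1/b_0)$, this period is large, and $1/\Delta\le(1+\delta)r(\mathcal G)$. Split the group into classes of equal growth rate. At time $k\Delta$, select one member of each class in cyclic order, and send the sum $m_k$ of the selected values $\xi_j(k\Delta)$.

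A discrete Fourier transform within each class gives
$$m_k=\sum_{i\in\mathcal G}\varphi_i^k\chi_i+O(1)\qquad(k\in\mathbb Z).$$
In a class of size $l$ and growth rate $a$, the $\varphi_i$ are $e^{a\Delta}$ times the $l$-th roots of unity, and the $\chi_i$ are the Fourier coefficients of its $\zeta_i$. For large $\Delta$ and $i\ne j$,
$$\frac{1+|\varphi_i|}{|1-\varphi_i/\varphi_j|}=O\big(e^{\Delta\min(a_i,a_j)}\big).$$

Apply to the message sequence the filter
$$\prod_{i\in\mathcal G\setminus\{j\}}\frac{1-\varphi_iq}{1-\varphi_i/\varphi_j}.$$
It returns $\varphi_j^k\chi_j$ with error $O\big(\exp(\Delta\sum_{i\ne j}\min(a_i,a_j))\big)$. This bound is the same throughout a class, so inverting the Fourier transform gives $e^{a_jk\Delta}\zeta_j$ with the same accuracy.

Extrapolation until the next message multiplies the error by at most $e^{a_j\Delta}$. The final error is $O(e^{\Delta r(\mathcal G)b_j})=O(e^{(1-\delta/4)b_j})$. By Lemma 3, the state and input stay in their inner ellipsoids when $b_0$ is large. ∎

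*Proof of Theorem 1, parts 2 and 3.* Move each point to the lower right corner $(a_j',b_j')$ of its cell. This cannot decrease any $r(\mathcal G)$. By (6), the new peeling time is at most $(1+\delta)^2\rho$.

The new peeling has at most $J$ stages. If stage $k$ has duration $\mu_k$ and slope drops $p^k$, it removes mass $\mu_kp_i^k$ from point $i$. We can therefore partition the modes so that $\mathcal G_k$ receives at most $\lceil\mu_kp^k_i\rceil$ modes from point $i$. Admissibility gives
$$r(\mathcal G_k)\le\mu_k+J\max_j(a'_j/b'_j)$$
for each nonempty group. Summing over $k$ and applying Lemma 4 proves part 2.

If $(b_i-b_j)(\tau_i-\tau_j)\ge0$ for all pairs, then $\alpha_j=1$, $\beta_j=1/\tau_j$ solves (2). Thus $\rho\ge\sum_j1/\tau_j$, and groups of one mode suffice. The only remaining case with $N\le2$ is, after relabeling, $b_1>b_2$ and $\tau_1<\tau_2$. Then $a_1>a_2$, and (7) gives
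$$r(\{1,2\})=\max\{(a_1+a_2)/b_1,\ 2/\tau_2\}\le\rho.\qquad∎$$

*Proof of Corollary 1.* In the first case, $J\le(2+\log\kappa/\log(1+\delta))^2$, and (7) gives $\max_j\tau_j^{-1}\le\kappa^2\rho/N$. In the second, use block-diagonal ellipsoid matrices. Every mass is multiplied by $k$, so the peeling time is $k\rho$, while $J\le N$ and $\max_j\tau_j^{-1}\le\rho$. ∎

## IV. Demonstrations on diagonal plants

Fix positive numbers $a_j,c_j$, and consider
$$A=\operatorname{diag}(e^{a_j}),\quad B=C=I,\quad\mathcal W=\mathcal V=[-1,1]^N,\quad\mathcal X=\mathcal U=\prod_j[-e^{Lc_j},e^{Lc_j}]. \tag{12}$$
With the axis-aligned inscribed ellipsoids, the Riccati equations decouple and $b_j=Lc_j+O(1)$. We let $L\to\infty$.

### A. Low rank versus sparsity

Let $R_{\rm sp}$ be the infimum, over safe controllers, of the number of nonzero columns per time step. These columns count the scalar sensor readings used. The next result also holds for nonzero rows, which count actuator uses. These are the two benchmarks of [1].

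**Corollary 2.** For the plants (12),
$$\limsup_{L\to\infty}R_{\rm sp}/R\le1+\tfrac12+\dots+\tfrac1N.$$
For each $N$, no smaller constant holds for all $a,c$.

*Proof.* Suppose that sensor $j$, or actuator $j$, is unused for $l$ consecutive steps. A single unit disturbance in coordinate $j$ just before these steps grows to $e^{a_jl}$. Hence $l\le Lc_j/a_j$. Conversely, applying $u_j=-e^{a_j}y_j$ once every $Lc_j/a_j-O(1)$ steps is safe. Thus $R_{\rm sp}=(1+o(1))\sum_j1/\tau_j$. By (7), $1/\tau_{(k)}\le\rho/k$, and Theorem 1 gives the upper bound.

For sharpness, take $a_j=\varepsilon^j$ and $c_j=\sum_i\min(a_i,a_j)$. Lemma 4 with a single group gives $R\le(1+o(1))/L$. Meanwhile, $a_j/c_j\to1/j$ as $\varepsilon\to0$. ∎

### B. A single plant can miss the bound

The additive term in part 2 of Theorem 1 cannot be omitted.

**Proposition 1.** In (12), take $a=(1,\varepsilon,\varepsilon^2,\varepsilon^3)$ and $(c_j/a_j)_j=(2,1,2,8/3)$. If $\varepsilon$ is small enough and then $L$ is large enough, $R\ge1.02\,\rho$.

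*Proof.* The vectors $L(0,1,1,2/3)$ and $L(2,0,0,2/3)$ are admissible up to a factor that tends to $1$ as $L\to\infty$ and then $\varepsilon\to0$. With weights $1/L$ and $1/(2L)$, they sum to $\mathbf 1$. By (6), $L\rho$ is at most $3/2$ in this limit.

Fix a safe controller with message times $t_1\le t_2\le\cdots$. Under Gaussian noise, let $S^k$ be the covariance of $\zeta$ given the first $k$ messages. These messages are independent of $w_{t_k}$, and they determine $x-z$ at time $t_{k+1}$. Together with (9), this gives
$$S^k\succeq\Omega(1)\operatorname{diag}(e^{-2a_jt_k}),\qquad S^k_{jj}=O(e^{2b_j-2a_jt_{k+1}}). \tag{13}$$
The matrix $S^k-S^{k+l-1}$ has rank less than $l$, so its leading $l\times l$ block is not positive definite. Taking $l=3,4$ in (13) gives
$$t_{k+3}-t_k\le2L+O(1),\qquad t_{k+4}-t_k\le\tfrac83L+O(1). \tag{14}$$

By (13), any message lowers $\frac12\log S_{11}$ by at most $2L+O(1)$. Call message $k$ *crowded* if $t_{k+1}-t_{k-1}\le L+C_0$, for a large constant $C_0$. We claim that every other message lowers this quantity by at most $\varepsilon L+O(1)$.

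Write $S^{k-1}=S^k+hh^\top$. The variable $h_1\zeta_2-h_2\zeta_1$ has the same variance under both covariances, so
$$\Omega(1)|h_1|e^{-a_2t_{k-1}}\le|h_1|\sqrt{S_{22}^k}+|h_2|\sqrt{S_{11}^k}.$$
If message $k$ is not crowded, (13) makes the first term on the right at most half of the left side. Also, $|h_2|=O(e^{b_2-a_2t_{k-1}})$. Hence $|h_1|=O(e^{b_2})\sqrt{S^k_{11}}$, which proves the claim.

Over a long initial run of messages, let $\gamma L$ be the mean gap and $\nu$ the fraction that are crowded. We omit terms that vanish as the run length and then $L$ tend to infinity. By (13), $\frac12\log S_{11}$ must decrease at average speed at least $a_1=1$. Therefore $\gamma\le2\nu+\varepsilon$.

Put $d_k=8/3-(t_{k+4}-t_k)/L$. By (14), $d_k\ge0$ and $(t_{k+1}-t_k)/L\ge2/3-d_k$. A crowded message thus has $d_{k-1}+d_k\ge1/3$. The mean of $d_k$ is $8/3-4\gamma$, so $\nu\le16-24\gamma$.

The two inequalities give $\gamma\le(32+\varepsilon)/49$. The limiting ratio $R/\rho$ is therefore at least $49/48>1.02$. ∎

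By Corollary 1, sufficiently many independent copies of this plant need at most $1.01\rho$ messages per step and per copy, once $L$ is large. Joint encoding therefore helps even for identical plants with no coupling.

## V. Conclusion

For diagonalizable plants with no eigenvalue on the unit circle and with large margins, two Riccati equations and a planar peeling give a lower bound on the message rate of every safe linear controller. Periodically transmitted sums of modes attain this bound asymptotically when the unstable modes are numerous and of bounded spread.

The margin threshold depends on the spectrum and the dimensions, so the large-margin limit is taken before the many-mode limit. We have not determined the exact rate of every individual plant, which can exceed $\rho$ by Proposition 1. Moderate margins, Jordan blocks and unit-circle eigenvalues, including the double integrator of [1], are also not covered.

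## References

[1] A. Aspeel, J. Nylof, J. S. Li, and N. Ozay, "A low rank approach to minimize sensor-to-actuator communication in finite horizon output feedback," *IEEE Control Systems Letters*, 2023. arXiv:2311.08998.

[2] A. Aspeel, L. Bako, and N. Ozay, "Minimal L2-consistent data-transmission," arXiv:2408.04012, 2024.

[3] M. Yang, J. Yu, and N. Ozay, "Safe control of multi-agent systems with minimal communication," arXiv:2512.13021, 2025.

[4] N. Matni and V. Chandrasekaran, "Regularization for design," *IEEE Trans. Autom. Control*, vol. 61, no. 12, pp. 3991–4006, 2016.

[5] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, pp. 1056–1068, 2004.

[6] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part II: vector systems," arXiv:cs/0610146, 2006.

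[7] B. Han, O. Sabag, V. Kostina, and B. Hassibi, "Coded Kalman filtering over MIMO Gaussian channels with feedback," arXiv:2406.17196, 2024.

[8] S. Jin, J. Li, S. Hara, and W. Chen, "Linear coding of LTI sources over vector Gaussian channels: A majorization approach," arXiv:2608.29511, 2026.

[9] B. Chazelle, "On the convex layers of a planar set," *IEEE Trans. Inf. Theory*, vol. 31, no. 4, pp. 509–517, 1985.

[10] I. Streinu, "A combinatorial approach to planar non-colliding robot arm motion planning," in *Proc. 41st IEEE Symp. Foundations of Computer Science*, 2000, pp. 443–453.

[11] G. Rote, F. Santos, and I. Streinu, "Expansive motions and the polytope of pointed pseudo-triangulations," arXiv:math/0206027, 2002.
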